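# A Bang–Bang Principle for Output Least Squares with Boundary Measurements and its Application to Regularization by Finite Element Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a coefficient from boundary measurements by minimizing a Hilbert–Schmidt misfit under two pointwise bounds, without a penalty. The coefficient is a conductivity in the plane or a positive potential in dimension $d\ge3$. We prove that if the minimal misfit stays away from zero, then piecewise constant minimizers approach the two bounds in measure wherever the mesh is refined. As a consequence, discretization can fail to regularize in $L^1$ even for exact data. Take any complete measurement system on a simply connected domain, and any coefficient that is constant on no ball and does not take only the two extreme values. Then there are nested, locally refined meshes with mesh size tending to zero on which all minimizers stay away from this coefficient. On uniform meshes we prove nonconvergence for conductivities with an unresolved jump at the boundary and Baire-generic measurement systems.

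**Key words.** Nonlinear ill-posed problems, regularization by discretization, Calderón problem, box constraints, bang–bang principle

**AMS subject classifications:** 35R30, 65J20, 65N21, 49K20

## 1 Introduction

A common way to recover a coefficient in an elliptic equation is to take it piecewise constant on a mesh, impose physical bounds, and fit the data. We consider this approach for the problems

$$
\begin{array}{lll}
\text{(C)}& -\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega, & d=2,\\
\text{(P)}& -\Delta u+au=0\ \text{ in }\Omega, & d\ge3,
\end{array}
\qquad u=g\ \text{ on }\partial\Omega .
$$

Here $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, and $a$ belongs to

$$\mathcal D=\{a\in L^\infty(\Omega):\ \underline a\le a\le\overline a\},\qquad 0<\underline a<\overline a .$$

Put $\mathcal H=H^{1/2}(\partial\Omega)$ for (P). For (C) put $\mathcal H=H^{1/2}(\partial\Omega)/\mathbb R$, normed by the Dirichlet integral of the harmonic extension. We regard the Dirichlet-to-Neumann map $\Lambda_a$ as the self-adjoint operator on $\mathcal H$ that represents the energy form.

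A *measurement operator* is an injective operator $T$ from a separable real Hilbert space $H$ into $\mathcal H$ that lies in the Schatten class $\mathfrak S_4$, i.e., whose singular values satisfy $\sum s_n(T)^4<\infty$. It is *complete* if its range is dense. The inverse problem reads

$$F(a):=T^*\Lambda_aT=y \tag{1}$$

in the space $Y$ of self-adjoint Hilbert–Schmidt operators on $H$. If $Tc=\sum c_ig_i$, then $F(a)$ is the matrix $(\langle\Lambda_ag_i,g_j\rangle)$. Finitely many patterns $g_i$ are allowed, as are patterns supported on a part of the boundary.

A *mesh* $\mathcal T$ is a finite partition of $\Omega$ into cells of positive measure, and $\mathcal D(\mathcal T)$ is the set of cellwise constant elements of $\mathcal D$. The output least squares method is

$$\text{minimize }\ J(a):=\tfrac12\|F(a)-y\|_Y^2\ \text{ over }a\in\mathcal D(\mathcal T). \tag{2}$$

This is regularization by discretization in preimage space. For linear problems it converges under approximation and inverse inequalities [18], but Seidman [21] showed that it can diverge; see also [8], [13]. Guided by the linear theory, Kaltenbacher [11] built her projection-regularized Newton method on projections in image space. She closed by proposing adaptive meshes and warning against refining them too quickly. Sufficient conditions for convergence in preimage space are given in [12], and regularization by pointwise bounds is studied in [10]. These works do not determine what the minimizers of (2) look like, or whether the bounds prevent divergence.

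Our answer is expressed through the function

$$\beta(t)=\frac{(t-\underline a)(\overline a-t)}{t},$$

which on $[\underline a,\overline a]$ is comparable to the distance from $\{\underline a,\overline a\}$. If $\int_\Omega\beta(a_n)\to0$, then for every $a^\dagger\in\mathcal D$

$$\liminf_{n\to\infty}\|a_n-a^\dagger\|_{L^1}\ \ge\ \int_\Omega\operatorname{dist}\big(a^\dagger,\{\underline a,\overline a\}\big). \tag{3}$$

Theorem 1 says that, for every measurement operator, a minimal misfit bounded away from zero forces $\beta(a_n)\to0$ wherever the mesh is refined. The size and origin of the misfit do not matter. In particular, with exact and complete data it can come from a single unrefined cell. This yields divergence on suitable nested meshes for every coefficient that is constant on no ball and makes the right side of (3) positive (Theorem 2; for (C), $\Omega$ is simply connected). Theorem 3 treats uniform meshes for (C), with a coefficient that jumps at the boundary and a generic $T$.

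The closest earlier results we know are Parker's [19]. For one-dimensional sounding with finitely many data, he showed that the best fit is attained by degenerate media made of thin sheets. In higher dimensions, Kohn and Vogelius [14] relaxed a related functional by means of composites. Rondi [20] constructed particular perturbations of the data whose exact solutions fail to converge, and proved convergence of discretizations with a penalty. Critical points of the misfit for radial conductivities are studied in [1]. Theorem 1 applies to all unattainable data and assumes no symmetry.

The first-order optimality condition alone does not give the result, because a nonzero residual can be orthogonal to the range of $F'(a)$. We use the second variation. Mazari, Nadin and Privat [17] obtained bang–bang properties from oscillatory second variations, in a setting where monotonicity gives the leading term a sign. Here there is no monotonicity, and the leading term vanishes to an unknown order. We show that this order is finite, although the coefficient is only measurable. The first surviving term is a nonconstant spherical harmonic and therefore changes sign.

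Section 2 contains this analysis and Theorem 1. Section 3 treats exact data, and two elliptic estimates are proved in the Appendix. The letters $c,C$ denote positive constants that may change from line to line.

## 2 A bang–bang principle. Analysis of the second variation

We first recall the relaxation of (2). For (P), let $\mathcal G=\mathcal D$, and let $a_n\rightsquigarrow A$ denote weak* convergence. For (C), let $\rightsquigarrow$ denote H-convergence. In that case $\mathcal G$ consists of the measurable symmetric matrix fields whose eigenvalues $0<\mu_1\le\mu_2$ satisfy

$$\beta(A):=\underline a+\overline a-\mu_2-\frac{\underline a\,\overline a}{\mu_1}\ \ge0\quad\text{a.e.}$$

For scalar $A$ this is the previous $\beta$. The following facts are elementary for (P). For (C) they are standard in homogenization, and the description of $\mathcal G$ is the planar G-closure theorem ([16], [2, Chapters 1 and 2]).

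- **(G1)** Every sequence in $\mathcal D$ has a subsequence with a limit in $\mathcal G$. Every element of $\mathcal G$ is the limit of a sequence in $\mathcal D$.
- **(G2)** If $a_n\rightsquigarrow A$, $a_n'\rightsquigarrow A'$ and $a_n-a_n'\to0$ in $L^1(\omega)$ for an open set $\omega$, then $A=A'$ a.e. in $\omega$.
- **(G3)** If $a_n\rightsquigarrow A$, then $\Lambda_{a_n}\to\Lambda_A$ in the weak operator topology.

Moreover, $a_n\rightsquigarrow A$ implies

$$F(a_n)\to F(A)\ \text{ in }Y,\qquad \limsup\int_\omega\beta(a_n)\le\int_\omega\beta(A). \tag{4}$$

The first assertion follows from (G3) by approximating $T$ in $\mathfrak S_4$ by operators of finite rank. For (P), the second follows from the concavity of $\beta$. For (C), it follows from the arithmetic and harmonic mean bounds $\mu_2\le\lim a_n$ and $1/\mu_1\le\lim 1/a_n$, with weak* limits along a subsequence [2].

Now fix a bounded measurable coefficient $A$, symmetric and uniformly positive definite for (C), nonnegative for (P). Write $Du=\nabla u$ for (C) and $Du=u$ for (P). Define two operators into $L^2(\Omega)$, which is vector valued for (C):

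- $Sc=Du$, where $u$ is the solution with boundary value $Tc$.
- $\Gamma f=D\phi$, where $\phi\in H_0^1(\Omega)$ solves the equation with right side $D^*f$.

Let $b\in L^\infty(\Omega)$ be small, and symmetric matrix valued for (C). Subtracting the weak formulations for $A$ and $A+b$ gives

$$F(A+b)=F(A)+S^*b(I+\Gamma b)^{-1}S .$$

Put $R=F(A)-y$ and $\mathcal K=SRS^*$. Then $\mathcal K$ is of trace class, and

$$J(A+tb)=J(A)+t\operatorname{tr}(\mathcal Kb)+t^2\Big(\tfrac12\|S^*bS\|_Y^2-\operatorname{tr}(\mathcal Kb\Gamma b)\Big)+O(t^3). \tag{5}$$

We examine these terms near an interior point, taken as the origin. Let $B_r$ be the ball of radius $r$ around it, and fix $r_0\le1$ with $B_{r_0}\subset\Omega$. Let $\chi_r$ be multiplication by the indicator function of $B_r$. Let $Z_r\subset L^2(B_r)$ be the closed subspace of all $Du$ with $u$ a solution in $B_r$.

**Lemma 1.** *For $r\le r_0$, the singular values of the restriction $Z_r\to Z_{r/2}$ satisfy $s_n\le Cn^{-2}$, with $C$ independent of $r$. For every $M$ there is an $n$ such that $s_n(\chi_rS)\le C_Mr^M$ for all $r\le r_0$.*

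*Proof.* See the Appendix.

**Lemma 2.** *There is an $r_1\in(0,r_0/4]$ with the following property. For every $\varepsilon>0$ there is a $k$ such that all solutions in $B_{r_0}$ satisfy*

$$\|Du\|_{L^2(B_{r_1})}\le r^{-k}\|Du\|_{L^2(B_r)}+\varepsilon\|Du\|_{L^2(B_{r_0})},\qquad 0<r\le r_1 .$$

*Proof.* See the Appendix.

Although $R$ may be indefinite and of infinite rank, $\mathcal K$ cannot vanish to infinite order.

**Lemma 3.** *If $R\ne0$, there is an $m$ such that $\kappa(r):=\|\chi_r\mathcal K\chi_r\|\ge cr^m$ for $0<r\le r_1$.*

*Proof.* By unique continuation and the injectivity of $T$, the operator $\chi_{r_1}S$ is injective. Its adjoint therefore has dense range. So there is an $f\in L^2(B_{r_1})$ of norm one with $\langle RS^*f,S^*f\rangle\ne0$. Lemma 2 gives

$$|\langle S^*f,e\rangle|\le r^{-k}\|\chi_rSe\|+\varepsilon\|S\|\,\|e\|\qquad(e\in H).$$

By the Hahn–Banach theorem there is an $f_r\in L^2(B_r)$ with $\|f_r\|\le r^{-k}$ and $\|S^*f-S^*f_r\|\le\varepsilon\|S\|$. For a small fixed $\varepsilon$ we obtain

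$$|\langle\mathcal Kf_r,f_r\rangle|=|\langle RS^*f_r,S^*f_r\rangle|\ge c .$$

Hence $\kappa(r)\ge cr^{2k}$. □

We now rescale, using the unitary dilation $V_rf=r^{d/2}f(r\,\cdot)$. Put $\sigma=0$ for (C) and $\sigma=2$ for (P). On $L^2(B_1)$ define

$$\mathcal K_r=\kappa(r)^{-1}V_r\chi_r\mathcal K\chi_rV_r^*,\qquad \Gamma_r=r^{-\sigma}V_r\chi_r\Gamma\chi_rV_r^* .$$

Let $\Gamma_0$ be the compression to $B_1$ of the whole-space operator $\nabla\Delta^{-1}\nabla\cdot$ for (C), and of $(-\Delta)^{-1}$ for (P).

**Lemma 4.** *Let $R\neq0$. For (C), assume that $0$ is a Lebesgue point of $A$ with $A(0)=I$. Then along some sequence $r\to0$:*

1. *$\Gamma_r\to\Gamma_0$ boundedly in the weak operator topology.*
2. *$\mathcal K_r\to\mathcal K_0\ne0$ in trace norm. The kernel of $\mathcal K_0$ is $K(x,x')=D_xD_{x'}U(x,x')$, where $U$ is real, symmetric, and harmonic in each variable on $B_1\times B_1$.*

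*Proof.* The rescaled equations have coefficients $A(r\,\cdot)\to I$ boundedly and locally in measure for (C), and $r^2A(r\,\cdot)\to0$ uniformly for (P).

1. For $f\in L^2(B_1)$ we have $\Gamma_rf=D\phi_r|_{B_1}$, where $\phi_r\in H^1_0(\Omega/r)$ solves the rescaled equation with right side $D^*f$. The energy estimate gives $\|\nabla\phi_r\|_{L^2(\mathbb R^d)}\le C\|f\|$; for (P) this uses Sobolev's inequality. Every weak limit of $\nabla\phi_r$ is a square integrable gradient with divergence $-D^*f$. This determines it uniquely, and the assertion follows.

2. By Lemma 3 there is a sequence $r\to0$ with $\kappa(2r)\le2^{m+1}\kappa(r)$. The self-adjoint operator $\chi_{2r}\mathcal K\chi_{2r}$ has its range in $Z_{2r}$. Expand it in the singular basis of the restriction $Z_{2r}\to Z_r$ and rescale. This gives

$$\mathcal K_r=\sum_{n,l}\gamma^r_{nl}\,Du_n^r\otimes Du_l^r,\qquad \gamma^r_{nl}=\gamma^r_{ln},\quad|\gamma_{nl}^r|\le2^{m+1}.$$

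The $u_n^r$ solve the rescaled equation in $B_2$. They satisfy $\|Du_n^r\|_{L^2(B_2)}=1$ and, by Lemma 1, $\|Du_n^r\|_{L^2(B_1)}\le Cn^{-2}$.

Along a diagonal subsequence, $\gamma_{nl}^r\to\gamma_{nl}$ and $u_n^r\rightharpoonup v_n$ in $H^1_{\rm loc}(B_2)$ with $v_n$ harmonic. For (C) we first subtract mean values. We claim that $Du_n^r\to Dv_n$ in $L^2(B_1)$. For (P) this is Rellich's theorem. For (C), test the equation with $\zeta(u_n^r-v_n)$, where $\zeta\ge0$ is a cutoff equal to one on $B_1$. This yields

$$\int\zeta A(r\,\cdot)\nabla(u_n^r-v_n)\cdot\nabla(u_n^r-v_n)\to0 .$$

The terms of the series have trace norm at most $Cn^{-2}l^{-2}$. Hence $\mathcal K_r$ converges in trace norm, and its limit has operator norm one. Take $U=\sum\gamma_{nl}v_n(x)v_l(x')$, with the normalization $v_n(0)=0$ for (C). This series converges locally uniformly with all derivatives. □

Suppose now that $K(x,x)=0$ for all $x$. For scalar $b\in C_c^\infty(B_1)$ we then have

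$$Q(b):=\operatorname{tr}(\mathcal K_0b\Gamma_0b)=\iint k(x,x')\,b(x)b(x')\,dx\,dx', \tag{6}$$

where

$$k=\frac1{2\pi}\,\big(\nabla^2\log|\cdot|\big)(x-x'):K(x,x')\ \ \text{for (C)},\qquad k=c_d\,\frac{U(x,x')}{|x-x'|^{d-2}}\ \ \text{for (P)}.$$

For (C), the local part $\frac12I$ of $\Gamma_0$ contributes nothing and no principal value is needed, because $K$ vanishes on the diagonal.

**Lemma 5.** *In the situation of Lemma 4, let $K(x,x)=0$ for all $x\in B_1$. Then $Q$ is positive definite on subspaces of $C_c^\infty(B_1)$ of arbitrarily large dimension.*

*Proof.* We first find $x_1\in B_1$, $s>-d$, and a nonzero real spherical harmonic $\Theta$ of even degree greater than $\max\{s,0\}$, such that

$$\varepsilon^{-s}k(x_1+\varepsilon x,x_1+\varepsilon x')\to k_0(x'-x)\ \text{ in }L^1_{\rm loc},\qquad k_0(w)=|w|^s\,\Theta(w/|w|). \tag{7}$$

Note that $U$ is jointly harmonic, hence real analytic.

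*Case (P).* Expand $U(x,x+w)$ in homogeneous polynomials of $w$. Let $U_l(x,w)$ be the term of lowest degree $l$ that is not identically zero in $(x,w)$. It is harmonic in $w$, and $l\ge1$ because $U(x,x)=0$. Symmetry of $U$ gives $U_l(x,w)=U_l(x,-w)$, so $l$ is even. Choose $x_1$ with $U_l(x_1,\cdot)\ne0$. Then (7) holds with $\Theta=c_dU_l(x_1,\cdot)$ and $s=l+2-d$.

*Case (C).* Identify points with complex numbers $z,z'$ and vectors with complex numbers $p,p'$. Then

$$p\cdot Kp'=\operatorname{Re}\big(P\,pp'+N\,p\overline{p'}\big),\qquad P=2\partial_z\partial_{z'}U,\quad N=2\partial_z\partial_{\overline{z'}}U .$$

Both $P$ and $N$ vanish on the diagonal. Since $N$ is holomorphic in $z$ and antiholomorphic in $z'$, it vanishes identically. Thus $P$ is a nonzero symmetric holomorphic function. As above, $P(z,z+w)=P_l(z)w^l+O(|w|^{l+1})$ with $l\ge2$ even and $P_l\not\equiv0$.

The Hessian of $\log|w|$ is the form $-\operatorname{Re}(pp'/w^2)$. Therefore

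$$k(z,z+w)=-\frac{\operatorname{Re}\big(P(z,z+w)\,w^2\big)}{\pi|w|^4}.$$

At a point $x_1$ with $P_l(x_1)\ne0$ we obtain (7), with $s=l-2$ and $\Theta$ of degree $l+2$.

In both cases, homogeneity and the Bochner–Hecke formula [22, Chapter IV] give

$$\widehat{k_0}(\xi)=\gamma\,|\xi|^{-d-s}\,\Theta(\xi/|\xi|)\qquad(\xi\ne0).$$

The constant $\gamma$ is real because $k_0$ is real and even. If $\gamma$ were zero, $k_0$ would be a homogeneous polynomial of degree $s$. That is impossible since $\deg\Theta>s$.

Now $\Theta$ has mean zero, so $\widehat{k_0}$ is positive on a nonempty open symmetric cone. The form $\iint k_0(x'-x)b(x)b(x')$ is therefore positive definite on the infinite-dimensional space of real Schwartz functions whose spectrum is a compact subset of this cone. The form is continuous on the Schwartz space. So it is also positive definite on subspaces of $C_c^\infty(\mathbb R^d)$ of any finite dimension. By (7), the map $b\mapsto b((\cdot-x_1)/\varepsilon)$ with small $\varepsilon$ takes such a subspace to one on which $Q$ is positive definite. □

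**Proposition 1.** *Let $A\in\mathcal G$, and let $E\subset\Omega$ have positive measure. Suppose that $J(A)\le J(A+b)$ for all $b$ that vanish outside $E$ and are sufficiently small in $L^\infty$ (symmetric matrix valued for (C)). Then $F(A)=y$.*

*Proof.* By (5), every bounded $b$ of this type that vanishes outside $E$ satisfies

$$\operatorname{tr}(\mathcal Kb)=0,\qquad \operatorname{tr}(\mathcal Kb\Gamma b)\le\tfrac12\|S^*bS\|_Y^2. \tag{8}$$

Suppose $R\ne0$. Place the origin at a density point of $E$ that is also a Lebesgue point of $A$. For (C) we may assume $A(0)=I$. Indeed, the substitution $x=A(0)^{1/2}\tilde x$ preserves ellipticity and the class of symmetric perturbations, and its Jacobian can be absorbed into $T$. Let $r\to0$ along the sequence of Lemma 4.

For $b\in L^\infty(B_1)$ put $b_r(x)=b(x/r)\mathbf 1_E(x)$. The multiplication operators $b\,\mathbf 1_{E/r}$ converge strongly to $b$. Lemma 4 therefore gives

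$$\frac{\operatorname{tr}(\mathcal Kb_r)}{\kappa(r)}\to\operatorname{tr}(\mathcal K_0b),\qquad \frac{\operatorname{tr}(\mathcal Kb_r\Gamma b_r)}{r^\sigma\kappa(r)}\to\operatorname{tr}(\mathcal K_0b\Gamma_0b). \tag{9}$$

By the first relations in (8) and (9), the symmetric quantity $K(x,x)$ vanishes. So Lemma 5 applies.

Take $m$ from Lemma 3, choose $M$ with $2M>m+2$, and take $n$ from Lemma 1. Let $W$ be a space of dimension $n^2+1$ on which $Q$ is positive definite. The convergence in (9) is uniform on the unit sphere of $W$. For small $r$ this gives

$$\operatorname{tr}(\mathcal Kb_r\Gamma b_r)\ge c\,r^{m+2}\qquad(b\in W,\ \|b\|_\infty=1). \tag{10}$$

Truncate the singular value expansion to write $\chi_rS=S_1+S_2$, with $\operatorname{rank}S_1<n$ and $\|S_2\|\le Cr^M$. By Lemma 1, the Hilbert–Schmidt norms of $\chi_rS$ and $S_1$ are bounded for $r\le r_0/2$.

The equation $S_1^*b_rS_1=0$ imposes at most $n^2$ linear conditions on $b$. It therefore has a solution $b\in W$ with $\|b\|_\infty=1$, depending on $r$. For this $b$,

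$$\|S^*b_rS\|_Y\le\|S_2^*b_r\chi_rS\|_{HS}+\|S_1^*b_rS_2\|_{HS}\le Cr^M .$$

Together with (8) and (10) this gives $c\,r^{m+2}\le Cr^{2M}$, which is false for small $r$. □

We can now state the main result.

**Theorem 1.** *Consider (C) or (P), with any measurement operator and any $y\in Y$. Let $\omega\subset\Omega$ be open, and let $\mathcal T_n$ be meshes such that the largest diameter of the cells meeting $\omega$ tends to zero. Let $a_n\in\mathcal D(\mathcal T_n)$ and $\varepsilon_n\to0$ satisfy*

$$J(a_n)\le J(a)+\varepsilon_n \tag{11}$$

*for all $a\in\mathcal D(\mathcal T_n)$ that agree with $a_n$ on the cells not meeting $\omega$. If $\liminf J(a_n)>0$, then*

$$\int_\omega\beta(a_n)\,dx\to0 .$$

*Likewise, if $\inf_{\mathcal D}J>0$, then every minimizing sequence of $J$ in $\mathcal D$ satisfies $\int_\Omega\beta(a_n)\to0$.*

*Proof.* Suppose the conclusion fails. By (G1) and (4), along a subsequence we have $a_n\rightsquigarrow A$ with $J(A)>0$ and $\int_\omega\beta(A)>0$. Choose a ball $\omega'\Subset\omega$ and $\eta>0$ such that

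$$E=\{x\in\omega':\beta(A(x))\ge\eta\}$$

has positive measure. Let $b$ be as in Proposition 1. If $b$ is small enough, then $A+b\in\mathcal G$, so there are $c_j\in\mathcal D$ with $c_j\rightsquigarrow A+b$.

Let $P_n$ denote averaging over the cells of $\mathcal T_n$. For fixed $j$ we have $P_nc_j\to c_j$ in $L^1(\omega')$. Choose $j(n)\to\infty$ so slowly that $P_nc_{j(n)}-c_{j(n)}\to0$ in $L^1(\omega')$. Define $a_n'=P_nc_{j(n)}$ on the cells meeting $\omega'$, and $a_n'=a_n$ elsewhere.

Then $a'_n-c_{j(n)}\to0$ in $L^1(\omega')$, and $a_n'-a_n\to0$ in $L^1(\Omega\setminus\overline{\omega'})$. By (G1) and (G2), $a_n'\rightsquigarrow A+b$. Using $a_n'$ in (11) gives $J(A)\le J(A+b)$. Proposition 1 now yields $J(A)=0$, a contradiction.

For minimizing sequences in $\mathcal D$, argue in the same way with $a_n'=c_n$. □

**Remark 1.** The condition on the misfit cannot be dropped, since for $y=F(a^\dagger)$ the coefficient $a^\dagger$ is itself a minimizer. For noisy data, however, it is typical. By (G1) and (4), the closure of $F(\mathcal D)$ is compact, hence nowhere dense if $\dim H=\infty$. For all data $y^\delta$ outside this set, and all meshes with mesh size tending to zero, the minimizers of (2) satisfy (3). This lower bound does not depend on the noise level.

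## 3 Regularization by discretization with exact data

In this section $y=F(a^\dagger)$ with $a^\dagger\in\mathcal D$. We use two uniqueness theorems.

- For (P), $\Lambda_A=\Lambda_{a^\dagger}$ with $A\in\mathcal D$ implies $A=a^\dagger$ [23].
- For (C), let $\Omega$ be simply connected and $A\in\mathcal G$. Then $\Lambda_A=\Lambda_{a^\dagger}$ implies that $A$ is the push-forward of $a^\dagger I$ under a quasiconformal homeomorphism $\Phi$ of $\Omega$ [5]. In particular, $(\det A)\circ\Phi=(a^\dagger)^2$ a.e.

A *dyadic mesh* is one whose cells are intersections of $\Omega$ with half-open dyadic cubes, possibly of different sizes.

**Theorem 2.** *Consider (P), or (C) with $\Omega$ simply connected. Let $T$ be any complete measurement operator, and suppose that $a^\dagger$ is a.e. constant on no ball.*

1. *For every cube $\tau\subset\Omega$, open set $\omega\subset\Omega$ and $\varepsilon>0$ there is an $h>0$ with the following property. If $\tau$ lies in one cell of $\mathcal T$, and all cells meeting $\omega$ have diameter at most $h$, then every minimizer $a$ of (2) satisfies $\int_\omega\beta(a)\le\varepsilon$.*
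2. *There is a sequence of dyadic meshes, each obtained from its predecessor by subdividing one cell, whose largest cell diameter tends to zero and for which any minimizers $a_n$ satisfy $\int_\Omega\beta(a_n)\to0$. In particular, (3) holds.*

*Proof.* 1. We claim that $J$ has a positive infimum over all $a\in\mathcal D$ that are constant on $\tau$. Otherwise (G1), (G2) and (4) give an $A\in\mathcal G$ that is constant on $\tau$ and satisfies $F(A)=y$. Completeness of $T$ gives $\Lambda_A=\Lambda_{a^\dagger}$. By the uniqueness theorems, $a^\dagger$ is then constant on an open set, contrary to assumption.

If no suitable $h$ existed, a sequence of counterexamples with $h\to0$ would therefore contradict Theorem 1.

2. Choose dyadic cubes $\Omega\Supset\tau_1\supset\tau_2\supset\cdots$, each a child of its predecessor. Let $h_j$ be given by part 1 for

$$\tau=\tau_{j+1},\qquad\omega=\Omega\setminus\overline{\tau_j},\qquad\varepsilon=1/j .$$

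Let $\mathcal T^{(j)}$ consist of $\tau_j$ and all dyadic cells of level $l_j$ outside $\tau_j$. Take $l_j$ increasing, at least equal to the level of $\tau_j$, and so large that these cells have diameter at most $h_j$.

Then $\mathcal T^{(j+1)}$ refines $\mathcal T^{(j)}$, and we pass from one to the other by subdividing one cell at a time. Every mesh on the way has a cell containing $\tau_{j+1}$, and its cells outside $\tau_j$ have diameter at most $h_j$. Its minimizers therefore satisfy $\int_\Omega\beta(a)\le1/j+C|\tau_j|$. □

Suppose in addition that $\underline a<a^\dagger<\overline a$ on a set of positive measure. Then the minimizers on all meshes in part 2 keep a positive $L^1$ distance from $a^\dagger$. Exact data are admissible at every noise level, so no rule $n=n(\delta,y^\delta)$ turns (2) on these meshes into a regularization method in $L^1$. This applies, for example, to every nonconstant real analytic $a^\dagger\in\mathcal D$.

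**Remark 2.** For (P) the error has an exact limit. On the meshes of part 2 we have $J(a_n)\le J(P_na^\dagger)\to0$, so $a_n\rightharpoonup a^\dagger$ by uniqueness. Since $(a_n-\underline a)(\overline a-a_n)\to0$ in $L^1$, it follows that

$$\|a_n-a^\dagger\|_{L^2}^2\to\int_\Omega(a^\dagger-\underline a)(\overline a-a^\dagger)\,dx .$$

This is the largest value compatible with weak convergence and the bounds.

The meshes in Theorem 2 are far from uniform. The next result covers uniform ones.

**Theorem 3.** *Consider (C) with $\dim H=\infty$, and let $\mathcal T_n$ be meshes whose largest cell diameter tends to zero. Suppose there are $\alpha_+\ne\alpha_-$ such that each $\mathcal T_n$ has a cell $\tau_n$ containing two sets*

$$G_n^\pm=\Omega\cap B(z_n^\pm,\rho_n),\qquad z_n^\pm\in\partial\Omega,\quad\rho_n>0,$$

*on which $a^\dagger=\alpha_\pm$. Then there is a residual set in $\mathfrak S_4(H,\mathcal H)$, consisting of complete measurement operators, for which any minimizers $a_n$ of (2) satisfy*

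$$\liminf_{n\to\infty}\int_\Omega\beta(a_n)=0 .$$

An example is the unit square with uniform dyadic meshes and $a^\dagger=\alpha_\pm$ for $\pm(x_1-\frac13)>0$. If $\underline a<\alpha_-<\alpha_+<\overline a$, then for these $T$ the $a_n$ do not converge to $a^\dagger$ in $L^1$.

*Proof.* For any $T\in\mathfrak S_4$ write $J_T(a)=\frac12\|T^*(\Lambda_a-\Lambda_{a^\dagger})T\|_Y^2$. Let $O_N$ be the set of $T$ for which there is an $n\ge N$ such that all minimizers of $J_T$ on $\mathcal D(\mathcal T_n)$ satisfy $\int_\Omega\beta<1/N$. This set is open, because $\mathcal D(\mathcal T_n)$ is compact and $J_T(a)$ is jointly continuous.

The operators with dense range form a residual set, since the condition $\operatorname{dist}(g,\mathcal R(T))<1/k$ is open and dense for each $g$ and $k$. By passing to adjoints, the same holds for the injective operators. It remains to show that $O_N$ is dense.

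*Concentrated patterns.* Normalize $\operatorname{Re}(z-p)^{-1}$ to have Dirichlet integral one in $\Omega$, and let $p\notin\overline\Omega$ approach $z_n^\pm$. This gives harmonic functions $v_n^\pm$ with $\|\nabla v_n^\pm\|_{L^2(\Omega\setminus G_n^\pm)}\le1/n$. Their traces $\phi_n^\pm$ are unit vectors in $\mathcal H$. They tend weakly to zero, and $\langle\phi_n^+,\phi_n^-\rangle\to0$.

Suppose $a\in\mathcal D$ equals a constant $\alpha$ on $G_n^\pm$, and let $u$ be the solution with boundary value $\phi_n^\pm$. Then $\|\nabla(u-v_n^\pm)\|\le C\|(a-\alpha)\nabla v_n^\pm\|\le C/n$. Consequently

$$\|\Lambda_a\phi_n^\pm-\alpha\phi_n^\pm\|\le C/n. \tag{12}$$

*Perturbation of $T$.* Let $T_0$ have finite rank; such operators are dense. Choose orthonormal $e,e'\in\mathcal N(T_0)$ and orthonormal $g,g'\perp\mathcal R(T_0)$. Fix $\varepsilon>0$, and $\eta\in(0,1]$ with $\eta^2\overline a\le\frac12|\alpha_+-\alpha_-|$. Let $T_n=T_0$ on $\{e,e'\}^\perp$, and set

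$$T_ne=\varepsilon(\phi_n^++\phi_n^-+\eta g),\qquad T_ne'=\varepsilon(\phi_n^+-\phi_n^-+\eta g').$$

Then $\|T_n-T_0\|_{\mathfrak S_4}\le C\varepsilon$. Define $T_\infty$ in the same way with the $\phi_n^\pm$ omitted. It is a measurement operator on the finite-dimensional space $\mathcal N(T_0)^\perp\oplus\operatorname{span}\{e,e'\}$.

We show that $T_n\in O_N$ for large $n$. Otherwise, along a subsequence, $J_{T_n}$ has minimizers $a_n\in\mathcal D(\mathcal T_n)$ with $\int_\Omega\beta(a_n)\ge1/N$ and $a_n|_{\tau_n}\to\alpha$. By (12), uniformly over all $a\in\mathcal D(\mathcal T_n)$ that agree with $a_n$ on $\tau_n$,

$$J_{T_n}(a)=\tilde J(a)+o(1),\qquad\tilde J(a)=\tfrac12\|T_\infty^*\Lambda_aT_\infty-\tilde y\|_Y^2 .$$

Here

$$\tilde y=T_\infty^*\Lambda_{a^\dagger}T_\infty+\varepsilon^2\begin{pmatrix}\alpha_++\alpha_--2\alpha&\alpha_+-\alpha_-\\ \alpha_+-\alpha_-&\alpha_++\alpha_--2\alpha\end{pmatrix},$$

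with the matrix acting on $\operatorname{span}\{e,e'\}$.

Since $\|\Lambda_a-\Lambda_{a^\dagger}\|\le\overline a$, the $(e,e')$ entry of the residual has modulus at least $\frac12\varepsilon^2|\alpha_+-\alpha_-|$. Hence $\inf_{\mathcal D}\tilde J>0$. For any open $\omega\Subset\Omega$, the cell $\tau_n$ eventually misses $\omega$, so (11) holds for $\tilde J$. Theorem 1 gives $\int_\omega\beta(a_n)\to0$. Exhausting $\Omega$ yields a contradiction. □

## 4 Conclusions and Remarks

For (C) and (P), pointwise bounds do not prevent the divergence that Seidman found for linear problems. Once the data cannot be fitted, the bounds become the only values that the minimizers take in the limit. For (2), the warning in [11] about fast refinement applies even without noise: by Theorem 2, refining one region sufficiently far ahead of another destroys the reconstruction in the refined region.

Projection in image space behaves differently. Consider (P) with exact data and complete $T$, and let $\Pi_n$ be orthogonal projections of finite rank increasing to the identity of $H$. For a fixed $a_0\in L^2(\Omega)$, let $a_n$ minimize $\|a-a_0\|_{L^2}$ over all $a\in\mathcal D$ with $\Pi_n(F(a)-y)\Pi_n=0$. By (4) and uniqueness, $a_n\rightharpoonup a^\dagger$. Since also $\|a_n-a_0\|\le\|a^\dagger-a_0\|$, the convergence is strong. Together with Theorem 2, this standard argument gives a nonlinear justification for the choice of image space in [11].

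Our arguments use compactness and give no estimate of $h$ in Theorem 2. They do not decide convergence for exact data when both the uniform meshes and the measurement operator are prescribed. For the conductivity equation, the restriction to the plane enters through unique continuation for measurable coefficients, the description of $\mathcal G$, Lemma 5, and [5].

## Appendix

*Proof (Lemma 1).* Fix $\vartheta\in(0,1)$. We first show that the restriction $Z_r\to Z_{\vartheta r}$ has singular values $s_n\le C_\vartheta n^{-1/d}$. We use two inequalities. Solutions satisfy Caccioppoli's inequality

$$\|\nabla u\|_{L^2(B_{\vartheta r})}\le C_\vartheta r^{-1}\|u\|_{L^2(B_r)}.$$

Functions orthogonal to the first $n$ Neumann eigenfunctions of $B_\rho$ satisfy

$$\|u\|_{L^2(B_\rho)}\le C\rho\, n^{-1/d}\|\nabla u\|_{L^2(B_\rho)} .$$

For (C), combine the two with $\rho=r$. For (P), combine them with $\rho=\vartheta r$. The claim follows from the min–max principle. Composing $2d$ such restrictions with $\vartheta=2^{-1/(2d)}$ gives the first assertion. Estimates of this kind are well known, see [7].

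The second assertion follows from a volume argument like those used to count harmonic functions of polynomial growth [15]. Let $G_k$ be the restriction $Z_{r_0}\to Z_{2^{-k}r_0}$, which is a product of $k$ halving restrictions. Horn's inequality [9] states that

$$\prod_{i\le n}s_i(GG')\le\prod_{i\le n}s_i(G)s_i(G').$$

It gives $s_n(G_k)^n\le(C^n/n!^2)^k$, and hence $s_n(G_k)\le(Ce^2/n^2)^k$. Choose $n$ with $Ce^2/n^2\le2^{-M}$. For $2^{-k-1}r_0<r\le2^{-k}r_0$ we obtain

$$s_n(\chi_rS)\le\|S\|\,2^{-Mk}\le C_Mr^M .\qquad □$$

*Proof (Lemma 2).* *Case (C).* Every solution has the form $u=v\circ\Phi$, with $v$ harmonic in $B_1$ and $\Phi:B_{r_0}\to B_1$ a $q$-quasiconformal homeomorphism fixing $0$. The constant $q$ depends only on the ellipticity of $A$. Dirichlet integrals are preserved up to the factor $q$, and Mori's theorem gives

$$\Big(\frac{|x|}{16r_0}\Big)^{q}\le|\Phi(x)|\le16\Big(\frac{|x|}{r_0}\Big)^{1/q};$$

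see [4], [6]. Put $r_1=32^{-q}r_0$ and $\rho=(r/(16r_0))^q$. Then $\Phi(B_{r_1})\subset B_{1/2}$ and $\Phi(B_r)\supset B_\rho$.

We have $\int_{B_t}|\nabla v|^2=\sum_jc_jt^{2j}$ with $c_j\ge0$. Splitting this sum at $j=N$ gives

$$\|\nabla v\|_{L^2(B_{1/2})}\le\rho^{-N}\|\nabla v\|_{L^2(B_\rho)}+2^{-N}\|\nabla v\|_{L^2(B_1)} .$$

Transfer this inequality to $u$. Then choose first $N$ and afterwards $k$ large.

*Case (P).* Let $v\in H^2$ have compact support in $\mathbb R^d\setminus\{0\}$. For $t\in\mathbb N+\frac12$ and $\mu=t+d/2$, the classical Carleman estimate (cf. [3]) reads

$$\tfrac t2\,\big\||x|^{-\mu}v\big\|_{L^2}\le\big\||x|^{2-\mu}\Delta v\big\|_{L^2}.$$

Indeed, in the variable $\log|x|$ and on spherical harmonics of degree $j$, the conjugated operator has symbol $(i\xi+t-j)(i\xi+t+j+d-2)$. Its modulus is at least $t/2$.

Apply the estimate to $v=\zeta u$, where $\zeta$ is a standard cutoff equal to one for $r/2\le|x|\le r_0/2$ and supported in $r/4\le|x|\le3r_0/4$. For $t\ge4\|A\|_\infty$ the potential term is absorbed on the left. Bounding the commutator by Caccioppoli's inequality, we obtain with $r_1=r_0/4$

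$$\|u\|_{L^2(B_{r_1})}\le C(r_0/r)^{\mu}\|u\|_{L^2(B_r)}+C2^{-\mu}\|u\|_{L^2(B_{r_0})},$$

where $C$ is independent of $t$ and $r$. Choose first $t$ and afterwards $k$ large. □

## References

[1] G.S. Alberti, R. Petit, C. Poon, I. Waldspurger, *On the non-convexity issue in the radial Calderón problem*, arXiv:2507.03379.

[2] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, New York, 2002.

[3] W.O. Amrein, A.M. Berthier, V. Georgescu, *$L^p$-inequalities for the Laplacian and unique continuation*, Ann. Inst. Fourier 31 (1981), 153–168.

[4] K. Astala, T. Iwaniec, G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.

[5] K. Astala, L. Päivärinta, M. Lassas, *Calderón's inverse problem for anisotropic conductivity in the plane*, Comm. Partial Differential Equations 30 (2005), 207–224.

[6] L.V. Ahlfors, *Lectures on Quasiconformal Mappings*, Van Nostrand, Princeton, 1966.

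[7] M. Bebendorf, W. Hackbusch, *Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95 (2003), 1–28.

[8] U. Hämarik, B. Kaltenbacher, U. Kangro, E. Resmerita, *Regularization by discretization in Banach spaces*, Inverse Problems 32 (2016), arXiv:1506.05425.

[9] A. Horn, *On the singular values of a product of completely continuous operators*, Proc. Nat. Acad. Sci. USA 36 (1950), 374–375.

[10] P. Hungerländer, B. Kaltenbacher, F. Rendl, *Regularization of inverse problems via box constrained minimization*, arXiv:1807.11316.

[11] B. Kaltenbacher, *A projection-regularized Newton method for nonlinear ill-posed problems and its application to parameter identification problems with finite element discretization*, SIAM J. Numer. Anal. 37 (2000), 1885–1908.

[12] B. Kaltenbacher, J. Offtermatt, *A convergence analysis of regularization by discretization in preimage space*, Math. Comp. 81 (2012), 2049–2069.

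[13] S. Kindermann, *Projection methods for ill-posed problems revisited*, Comput. Methods Appl. Math. 16 (2016), arXiv:1507.03364.

[14] R.V. Kohn, M. Vogelius, *Relaxation of a variational method for impedance computed tomography*, Comm. Pure Appl. Math. 40 (1987), 745–777.

[15] P. Li, *Harmonic sections of polynomial growth*, Math. Res. Lett. 4 (1997), 35–44.

[16] K.A. Lurie, A.V. Cherkaev, *Exact estimates of conductivity of composites formed by two isotropically conducting media taken in prescribed proportion*, Proc. Roy. Soc. Edinburgh Sect. A 99 (1984), 71–87.

[17] I. Mazari, G. Nadin, Y. Privat, *Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate*, Comm. Partial Differential Equations 47 (2022), 797–828.

[18] F. Natterer, *Regularisierung schlecht gestellter Probleme durch Projektionsverfahren*, Numer. Math. 28 (1977), 329–341.

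[19] R.L. Parker, *The inverse problem of electromagnetic induction: existence and construction of solutions based on incomplete data*, J. Geophys. Res. 85 (1980), 4421–4428; *The inverse problem of resistivity sounding*, Geophysics 49 (1984), 2143–2158.

[20] L. Rondi, *Discrete approximation and regularisation for the inverse conductivity problem*, arXiv:1702.03745.

[21] T.I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl. 30 (1980), 535–547.

[22] E.M. Stein, G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.

[23] J. Sylvester, G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math. 125 (1987), 153–169; A. Nachman, J. Sylvester, G. Uhlmann, *An $n$-dimensional Borg–Levinson theorem*, Comm. Math. Phys. 115 (1988), 595–605.
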